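# Convergence of the Block Kaczmarz–Motzkin Method on Narrow Row Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The block Kaczmarz–Motzkin method with mean shift clustering (BKMS) of Liao, Lu and Yin selects, among $p$ row clusters, the one with the largest residual. It then projects onto those equations of the cluster whose squared distance is at least $\eta$ times the largest. We improve its convergence theorem for consistent systems in two ways. First, for every partition and every $\eta\in(0,1]$, we obtain a smaller one-step factor, whose worst-case decrement is optimal up to a factor $1+O(1/p)$. Second, for $\eta<1/9$, we prove a multistep bound in which $\sigma_{\min}^2(A)$ is divided by the squared cluster diameter. For a fixed number of clusters of fixed shape and shrinking radius $\varepsilon$, under a redundancy condition and a general position condition, the error is halved in $O(\log^{p-1}(1/\varepsilon))$ iterations instead of $O(\varepsilon^{-2})$. For systems of full row rank, both conditions hold once the cluster centers are appended as equations. The polylogarithmic bound fails for every $\eta>1/9$, and it fails without redundancy.

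**Keywords:** consistent linear system; Kaczmarz–Motzkin; row clustering; multistep convergence

**MSC:** 65F10; 65F20; 15A06

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have no zero row, and let the system

$$Ax=b \tag{1}$$

be consistent. We study the iterative computation of its least-norm solution $x_*=A^\dagger b$. The system may be overdetermined or underdetermined.

The Kaczmarz method [1] projects the iterate onto one equation at a time. Strohmer and Vershynin [2] proved linear convergence when the equation is drawn at random (RK). Greedy choices include the Motzkin method [3], the greedy randomized method (GRK) of Bai and Wu [4], and the sampling Kaczmarz–Motzkin method (SKM) [5]. Nutini et al. [6] gave a multistep analysis of greedy selection that exploits orthogonality between rows.

Block methods choose a working set $J_k$ of rows and compute

$$x_{k+1}=x_k+A_{J_k}^\dagger(b_{J_k}-A_{J_k}x_k). \tag{2}$$

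Needell and Tropp [7] draw $J_k$ at random from a partition. The maximum residual block method (MRBK) of Sun and Qin [8] takes the block with the largest residual. Niu and Zheng [9] collect all rows of almost maximal distance (GBK), and Zhang and Li [10] use a related residual rule. The BKMS method of Liao, Lu and Yin [11] clusters the rows, selects the cluster with the largest residual, and applies the rule of [9] inside it.

The bounds in [8–11] treat one iteration at a time, and their decrement is proportional to $\sigma_{\min}^2(A)$. If the clusters have angular radius $\varepsilon$ and their number is less than the rank of $A$, this decrement is $O(\varepsilon^2)$. The guarantees thus deteriorate as the clusters become tighter.

Other methods are known to cope with nearly parallel rows. Needell and Ward [12] use the fact that projecting onto two such rows removes the error along their difference. The rate of random whole-block projections depends only on the block row spaces [13], and Ke and Luo [14] design Kaczmarz variants for nearly singular systems. These results do not cover BKMS, whose threshold may discard the rows that would help. A theoretical study of the effect of clustering was left for future work in [11].

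We first sharpen the one-step bound for all systems (Theorem 1). Our main result, Theorem 2, goes beyond one-step bounds when $\eta<1/9$. Its key ingredient is that BKMS cannot change its working set inside a narrow, suitably redundant cluster without making substantial progress. Between such changes, the method alternates among at most $p$ fixed subspaces, and we use a counting estimate of the type proved by Güntürk and Thao [15]. The values $\eta=0.01$ and $\eta=0.1$ used in [11] both lie in the range covered.

Section 2 recalls BKMS and the closest known bounds. Section 3 proves the new bounds. Section 4 gives examples on their sharpness, and Section 5 concludes.

## 2. The Block Kaczmarz–Motzkin Algorithm and Known Bounds

We write $A^i$ for the $i$th row of $A$ and $A_J$ for the submatrix with rows in $J$. Its row space is $V_J$, and $P_J$ is the orthogonal projector onto $V_J$. Likewise, $P_X$ is the orthogonal projector onto a subspace $X$. Vector norms are Euclidean, $\sigma=\sigma_{\min}(A)$ is the smallest positive singular value, and $\lambda_{\min}^+$ denotes the smallest positive eigenvalue.

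For a partition $\{\tau_1,\dots,\tau_p\}$ of the row indices, put

$$\alpha=\max_j|\tau_j|,\qquad \beta=\max_j\|A_{\tau_j}\|_2^2,\qquad F=\max_j\|A_{\tau_j}\|_F^2,\qquad q=\frac{\sigma^2}{pF}\le1 .$$

### 2.1. The BKMS Algorithm

In [11] the partition comes from mean shift clustering. Our results allow any partition and any way of breaking ties.

**Algorithm 1** (BKMS [11])

**Input:** $A$, $b$, the partition, $x_0\in\mathcal R(A^T)$ and $\eta\in(0,1]$.

For $k=0,1,\dots$, as long as $r_k=b-Ax_k\ne0$:

1. Choose a block $\tau$ that maximizes $\|r_k^{\tau}\|$.
2. Compute $M_k=\max_{i\in\tau}|r_k^i|/\|A^i\|$.
3. Set $J_k=\{i\in\tau:\ |r_k^i|^2\ge\eta M_k^2\|A^i\|^2\}$.
4. Update $x_{k+1}$ by (2).

If the algorithm stops, all later iterates are taken to be $x_*$. Let $e_k=x_k-x_*\in\mathcal R(A^T)$ and $\Delta_k=\|P_{J_k}e_k\|$. Since $J_k$ contains a row attaining $M_k$,

$$e_{k+1}=e_k-P_{J_k}e_k,\qquad \|e_{k+1}\|^2=\|e_k\|^2-\Delta_k^2,\qquad \Delta_k\ge M_k. \tag{3}$$

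The selected block satisfies $FM_k^2\ge\|r_k^\tau\|^2\ge\sigma^2\|e_k\|^2/p$, so

$$M_k^2\ge q\|e_k\|^2. \tag{4}$$

We restate the main theorem of [11] in the form given by its proof, with block norms read as Frobenius norms.

**Lemma 1** ([11], Theorem 1). *Let $s_k=\|A_{J_k}\|_F^2/\|A_{J_k}\|_2^2$, $m_0=p$, and $m_k=m-|J_{k-1}|$ for $k\ge1$. Then*

$$\|e_{k+1}\|^2\le\Big(1-\frac{\eta\, s_k\,\sigma^2}{\alpha\, m_k F}\Big)\|e_k\|^2 .$$

### 2.2. The MRBK and GBK Algorithms

For $p=1$, Algorithm 1 is GBK. If step 3 is replaced by $J_k=\tau$, it is MRBK.

**Lemma 2** ([8], Theorem 2.1). *For $p\ge2$, the MRBK errors satisfy*

$$\|e_{k+1}\|^2\le\Big(1-\frac{\sigma^2}{\beta(p-1)}\Big)^{k}\Big(1-\frac{\sigma^2}{\beta p}\Big)\|e_0\|^2 .$$

Lemmas 1 and 2 serve only for comparison.

## 3. Improved Convergence Theory

### 3.1. The One-Step Bound

**Theorem 1.** *Let (1) be consistent, $\eta\in(0,1]$ and $\Lambda=\eta F+(1-\eta)\beta$. Let $p_k\le\min\{p,m_k\}$ be the number of blocks on which $r_k$ is nonzero. Then every BKMS iteration satisfies*

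$$\|e_{k+1}\|^2\le\Big(1-\frac{\sigma^2}{p_k\min\{\Lambda,\,F/s_k\}}\Big)\|e_k\|^2\le\Big(1-\frac{\sigma^2}{p\Lambda}\Big)\|e_k\|^2 .$$

**Proof.** Let $\tau$ be the selected block and $J=J_k$. Since $r_k^J=-A_JP_Je_k$, the threshold rule gives

$$\eta M_k^2\|A_J\|_F^2\le\|r_k^J\|^2\le\|A_J\|_2^2\Delta_k^2 .$$

Together with (3), this shows that $\eta M_k^2\le\min\{\eta,1/s_k\}\Delta_k^2$. Each $i\in\tau\setminus J$ has $|r_k^i|^2<\eta M_k^2\|A^i\|^2$. Hence

$$\frac{\sigma^2}{p_k}\|e_k\|^2\le\|r_k^\tau\|^2\le\Big[\|A_J\|_2^2+\min\{\eta,1/s_k\}\big(F-\|A_J\|_F^2\big)\Big]\Delta_k^2 .$$

With $1/s_k$ in place of the minimum, the bracket equals $F/s_k$. With $\eta$ in its place, the bracket is at most $\eta F+(1-\eta)\|A_J\|_2^2\le\Lambda$. Now apply (3). ∎

**Remark 1.** At every iteration, this decrement is at least $\alpha m_k/(\eta p_k)\ge\alpha/\eta$ times that of Lemma 1. Example 1 shows that $\sigma^2/(p\Lambda)$ is nearly optimal in the worst case, so a substantial further gain requires more information about the blocks.

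### 3.2. The Multistep Bound

Let $u_i=\pm(A^i)^T/\|A^i\|$. The signs do not affect the algorithm and may be fixed in any way, for instance to align the rows of each block. For a block $\tau$ and $v\in\mathbb R^n$, define

$$D_\tau=\max_{i,l\in\tau}\|u_i-u_l\|,\qquad M_\tau(v)=\max_{i\in\tau}|u_i^Tv|,$$

$$t_\tau(v)=\max_{i,l,h\in\tau}\min\{(u_i-u_l)^Tv,\ (u_l-u_h)^Tv\}.$$

Then $0\le t_\tau(v)\le M_\tau(v)$, and $t_\tau(v)>0$ exactly when the numbers $u_i^Tv$ take at least three values. For a block of rank at least two, its *redundancy* is

$$\chi_\tau=\inf\Big\{\frac{t_\tau(v)}{M_\tau(v)}:\ \min_{i\in\tau}|u_i^Tv|<\tfrac13M_\tau(v)\Big\}\in[0,1]. \tag{5}$$

Our bound uses the two constants

$$g=\min_{j:\ \operatorname{rank}A_{\tau_j}\ge2}\frac{\chi_{\tau_j}}{D_{\tau_j}},\qquad \lambda=\min_{I_j\subseteq\tau_j}\lambda_{\min}^+(P_{I_1}+\dots+P_{I_p})\in(0,1]. \tag{6}$$

Here the $I_j$ are not all empty, and $g=\infty$ if every block has rank one. Only one subset of each block enters the sum defining $\lambda$. Small angles between two subsets of the same block therefore play no part in it.

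**Theorem 2.** *Let (1) be consistent and $0<\eta<1/9$. Put*

$$\kappa=\max\Big\{\frac92,\ \frac1{1-3\sqrt\eta}\Big\},\qquad T=\Big\lfloor 2^p\Big(\frac3\lambda\Big)^{p(p-1)/2}\Big(\ln\frac4q\Big)^{p-1}\Big\rfloor .$$

*Then, for every $x_0\in\mathcal R(A^T)$ and $k\ge0$, the BKMS iterates satisfy*

$$\|x_{k+T}-x_*\|^2\le\max\Big\{\frac14,\ 1-\frac{(\lambda/3)^{p-1}}{16\kappa^2}\,g^2\,\frac{\sigma_{\min}^2(A)}{pF}\Big\}\|x_k-x_*\|^2. \tag{7}$$

The gain is the factor $g^2$, which grows like the inverse squared diameter when the redundancy stays bounded below. If $g=0$, the bound gives nothing; Section 3.3 shows how one extra equation per narrow block prevents this.

The proof needs two lemmas. The first estimates the cost of changing the working set.

**Lemma 3.** *Let $0<\eta<1/9$. Suppose that iterations $k$ and $k'$ select the same block $\tau$ and that $J_k\ne J_{k'}$. Then $A_\tau$ has rank at least two, and*

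$$\chi_\tau\min\{M_k,M_{k'}\}\le\kappa D_\tau\max\{\Delta_k,\ \Delta_{k'},\ \|e_k-e_{k'}\|\}.$$

**Proof.** In a block of rank one all distances are equal, so the working set is always the whole block. This proves the first claim.

Put $\theta=\sqrt\eta<1/3$ and $d=D_\tau\max\{\Delta_k,\Delta_{k'},\|e_k-e_{k'}\|\}$. Write $J,M$ for $J_k,M_k$ and $J',M'$ for $J_{k'},M_{k'}$. Let $y_i=u_i^Te_k$ and $y_i'=u_i^Te_{k'}$.

For $i,l\in J$ we have $y_i-y_l=(u_i-u_l)^TP_Je_k$, and similarly for $J'$. Thus

$$|y_i-y_l|\le d\quad(i,l\in J),\qquad |y_i'-y_l'|\le d\quad(i,l\in J'). \tag{8}$$

Also,

$$|(y_i-y_l)-(y_i'-y_l')|\le d\qquad(i,l\in\tau). \tag{9}$$

In particular, each of $y,y'$ varies by at most $2d$ on each of $J,J'$. There are three exhaustive cases.

*Case 1: $J\cup J'=\tau$.* By symmetry, assume $J\ne\tau$. Then some $|y_i|$ is less than $\theta M<M/3$, so $e_k$ is admissible in (5). Among any three indices, two lie in $J$ or two lie in $J'$. Hence $\chi_\tau M\le t_\tau(e_k)\le2d$.

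*Case 2: there is $l\in J\cap J'$.* By symmetry, assume there is $i\in J'\setminus J$. The set $J$ contains an index attaining $M$, so (8) gives $|y_l|\ge M-d$. Therefore

$$\theta M>|y_i|\ge|y_l|-2d\ge M-3d,$$

and $M\le 9d/2$.

*Case 3: $J\cap J'=\emptyset$ and there is $h\in\tau\setminus(J\cup J')$.* By symmetry, assume $M\ge M'$. Choose $i\in J$ with $|y_i|=M$. Neither $i$ nor $h$ belongs to $J'$, so (9) gives

$$(1-\theta)M\le|y_i-y_h|\le|y_i'-y_h'|+d\le2\theta M'+d\le2\theta M+d .$$

Thus $M\le d/(1-3\theta)$.

Since $\chi_\tau\le1$, the claim holds in each case. ∎

Call a run of consecutive iterations *steady* if any two of them that select the same block have the same working set.

Güntürk and Thao [15, Proposition 5.1] showed that projections onto $N$ fixed subspaces of $\mathbb R^n$ make $O(|\log\gamma|^N)$ steps of relative length at least $\gamma$, with a constant depending on the angles between the subspaces. The next lemma is a version of their estimate, proved here to obtain explicit constants. We apply it only to steady runs, because the angles in the family of all working sets degenerate as the clusters shrink.

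**Lemma 4.** *Let $B=3/\lambda$. Let $k_0,\dots,k_1-1$ be a steady run that visits $\ell\ge1$ blocks, and let $X$ be the sum of its spaces $V_{J_k}$.*

*(i) We have $\|P_Xe_{k_0}\|^2\le B^{\ell-1}\big(\|e_{k_0}\|^2-\|e_{k_1}\|^2\big)$.*

*(ii) If $L\ge1$ and $\Delta_k^2\ge\exp(-L)\|e_{k_0}\|^2$ throughout the run, then*

$$k_1-k_0+1\le N_\ell:=2^\ell B^{\ell(\ell-1)/2}L^{\ell-1}.$$

**Proof.** During the run, the component of the error orthogonal to $X$ is constant. Hence $\|P_Xe_k\|^2$ decreases by exactly $\Delta_k^2$ at iteration $k$. We prove both parts by induction on $\ell$.

If $\ell=1$, the run has length one, since the residual vanishes on its working set after the first step. Both claims follow. Now let $\ell\ge2$.

(i) Let $k$ be the iteration at which the $\ell$th distinct block is first selected, and let $X'$ be the sum of the spaces used before it. Put $a=\|P_{X'}e_{k_0}\|$ and $w=e_{k_0}-P_{X'}e_{k_0}$. Then $\|e_k-w\|=\|P_{X'}e_k\|\le a$. By induction,

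$$a^2\le B^{\ell-2}\big(\|e_{k_0}\|^2-\|e_k\|^2\big).$$

The $\ell$ working sets lie in different blocks, and $w$ is orthogonal to the row spaces of all of them except $J_k$. By (6),

$$\sqrt\lambda\,\|P_Xw\|\le\|P_{J_k}w\|\le\Delta_k+a .$$

Since $\lambda\le1$, it follows that

$$\|P_Xe_{k_0}\|^2=a^2+\|P_Xw\|^2\le B(a^2+\Delta_k^2)\le B^{\ell-1}\big(\|e_{k_0}\|^2-\|e_{k+1}\|^2\big).$$

This proves (i), because $\|e_{k+1}\|\ge\|e_{k_1}\|$.

(ii) Every subrun inherits the hypothesis, since the error norm is nonincreasing. Starting at $k_0$, cut the run into $R\ge1$ consecutive shortest pieces that visit all $\ell$ blocks, followed by a possibly empty remainder that visits fewer.

A piece without its last iteration visits $\ell-1$ blocks. By induction, each piece has length at most $N_{\ell-1}$, and the remainder has length at most $N_{\ell-1}-1$.

By steadiness, every piece has the same space $X$. By (i), it multiplies $\|P_Xe\|^2$ by at most $1-B^{1-\ell}$. The first iteration $k$ of the last piece therefore satisfies

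$$\exp(-L)\|e_{k_0}\|^2\le\Delta_k^2\le\|P_Xe_k\|^2\le\exp\big(-(R-1)B^{1-\ell}\big)\|e_{k_0}\|^2 .$$

So $R+1\le2+B^{\ell-1}L\le2B^{\ell-1}L$, and $k_1-k_0+1\le(R+1)N_{\ell-1}\le N_\ell$. ∎

**Proof of Theorem 2.** The algorithm can be restarted at $x_k$, so it suffices to treat $k=0$. We may assume $\|e_T\|>\|e_0\|/2$, since otherwise (7) holds. By (3) and (4),

$$\Delta_k^2\ge M_k^2\ge\frac q4\|e_0\|^2,\qquad 0\le k<T. \tag{10}$$

Take $L=\ln(4/q)>1$. If the first $T$ iterations were steady, Lemma 4(ii) would give $T+1\le N_p$, contradicting $T=\lfloor N_p\rfloor$.

Hence there is a first $k'<T$ for which some $k<k'$ selects the same block with $J_k\ne J_{k'}$. The run $0,\dots,k'-1$ is steady. Let $X$ be its space, and put $E=(\|e_0\|^2-\|e_T\|^2)^{1/2}$. Since $e_k-e_{k'}\in X$, Lemma 4(i) gives

$$\|e_k-e_{k'}\|\le\|P_Xe_k\|+\|P_Xe_{k'}\|\le2\|P_Xe_0\|\le2B^{(p-1)/2}E .$$

Moreover, $\Delta_k,\Delta_{k'}\le E$ by (3). Lemma 3 and (10) now yield

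$$g\,\frac{\sqrt q}{2}\,\|e_0\|\le2\kappa B^{(p-1)/2}E .$$

Thus $E^2\ge g^2q\|e_0\|^2/(16\kappa^2B^{p-1})$, which proves (7). ∎

**Remark 2.** For $p=1$ we have $T=2$, so Theorem 2 is a two-step bound for GBK.

If the spaces $V_{\tau_j}$ are linearly independent, as they are when $A$ has full row rank, then

$$\lambda=\lambda_{\min}^+(P_{\tau_1}+\dots+P_{\tau_p}).$$

Indeed, $\lambda_{\min}^+(\sum_jP_{I_j})$ is then the minimum of $\|\sum_jv_j\|^2/\sum_j\|v_j\|^2$ over $v_j\in V_{I_j}$, not all zero. This is smallest for $I_j=\tau_j$.

### 3.3. Narrow Clusters

The *center equation* of a block $\tau$ is $\bar u^Tx=\bar b$, where $\bar u$ and $\bar b$ are the averages over $\tau$ of $u_i$ and $\pm b_i/\|A^i\|$, with matching signs. Appending it to the block changes neither the solution set nor the block row space.

**Corollary 1.** *Let (1) be consistent and $0<\eta<1/9$. Suppose that $D=\max_jD_{\tau_j}$ satisfies $0<D^2\le1/(3\alpha)$. Append to each block its center equation, scaled to the smallest row norm in the block. Then BKMS on the enlarged system satisfies*

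$$\|e_{k+T}\|^2\le\max\Big\{\frac14,\ 1-\frac{(\lambda/3)^{p-1}}{288\,\kappa^2\alpha^2}\cdot\frac{q}{D^2}\Big\}\|e_k\|^2 .$$

*Here $q,\alpha,D$ refer to the original system, $\lambda$ refers to the enlarged one, and $T$ is computed with $\ln(8/q)$ in place of $\ln(4/q)$. If $A$ has full row rank, $\lambda$ is given by Remark 2.*

**Proof.** The enlargement does not decrease $\sigma$ and at most doubles $F$, so it at most halves $q$. By Theorem 2, it remains to show that the enlarged system has $g\ge1/(3\alpha D)$.

Fix a block $\tau$ of rank at least two, and let $u_0=\bar u/\|\bar u\|$. Averaging $u_i^Tu_l\ge1-D^2/2$ gives

$$1-D^2/2\le\|\bar u\|^2\le1,\qquad u_0^Tu_i\ge1-D^2/2 .$$

So the enlarged block has diameter at most $D$.

Let $v$ be admissible in (5) for the enlarged block. Put $y_i=u_i^Tv$, $\bar y=\bar u^Tv$ and $M=\max_{i\in\tau\cup\{0\}}|y_i|$. Then

$$|y_0-\bar y|=|y_0|(1-\|\bar u\|)\le MD^2/2\le M/(6\alpha).$$

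The range (maximum minus minimum) of all the $y_i$ exceeds $2M/3$. Hence the range $W$ of the original values is at least $M/2$. Their mean $\bar y$ is at least $W/\alpha$ away from both their maximum and their minimum. So $y_0$ lies between these extremes, at distance at least $M/(2\alpha)-M/(6\alpha)=M/(3\alpha)$ from each. The redundancy is therefore at least $1/(3\alpha)$. ∎

To measure the gain, let the clusters shrink while their shapes stay fixed:

$$(A^i)^T=\omega_i(c_j+\varepsilon z_i),\qquad i\in\tau_j,\quad 0<\varepsilon\le1 . \tag{11}$$

The weights $\omega_i\ne0$, the unit centers $c_j$ and the vectors $z_i$ are fixed, with $z_i\perp c_j$, $\|z_i\|\le1$ and $\sum_{i\in\tau_j}z_i=0$. Let $U_j=\operatorname{span}\{z_i:i\in\tau_j\}$. For nonempty $I\subseteq\tau_j$, let

$$Y_I=\operatorname{span}\{c_j,\ z_i-z_l:\ i,l\in I\},$$

and put $Y_\emptyset=\{0\}$. The spaces $V_{\tau_j}=Y_{\tau_j}$ and $\mathcal R(A^T)$ do not depend on $\varepsilon$. We use two conditions.

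- **(H1) Redundancy.** For every $j$ and every nonzero $v\in U_j$, the numbers $z_i^Tv$, $i\in\tau_j$, take at least three values.
- **(H2) General position.** For all $I_j\subseteq\tau_j$, the sum $Y_{I_1}+\dots+Y_{I_p}$ is direct or equals $\mathcal R(A^T)$.

**Corollary 2.** *Let $0<\eta<1/9$, and let the family (11) satisfy (H1) and (H2). There are $C,\varepsilon_0>0$, depending only on $\eta$ and the fixed data, such that for $\varepsilon\le\varepsilon_0$, every consistent right-hand side and every $x_0\in\mathcal R(A^T)$,*

$$\|x_k-x_*\|\le2^{-\lfloor k/N\rfloor}\|x_0-x_*\|,\qquad N=\big\lceil C\ln^{p-1}(1/\varepsilon)\big\rceil .$$

**Proof.** We bound $q$, $g$ and $\lambda$ from below. The letter $c$ denotes positive constants independent of $\varepsilon$.

Since the $z_i$ sum to zero in each block,

$$\sum_{i\in\tau_j}\big((c_j+\varepsilon z_i)^Tv\big)^2=|\tau_j|(c_j^Tv)^2+\varepsilon^2\sum_{i\in\tau_j}(z_i^Tv)^2 .$$

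This is at least $\varepsilon^2$ times its value at $\varepsilon=1$. The sum of those values over $j$ is positive definite on $\mathcal R(A^T)$, and $F$ is bounded. Hence $q\ge c\varepsilon^2$.

Choose $u_i$ to be a positive multiple of $c_j+\varepsilon z_i$. Then $D_{\tau_j}\le2\varepsilon$. Consider a block with $U_j\ne\{0\}$. By (H1) and compactness of the unit sphere of $U_j$, there is $\chi_0>0$ such that, for every $v$, three of the numbers $z_i^Tv$ are pairwise at least $\chi_0$ times their total range apart.

Let $v$ be admissible in (5) and $M=M_{\tau_j}(v)$. The numbers $u_i^Tv$ have range greater than $2M/3$, and they differ from $(c_j+\varepsilon z_i)^Tv$ by at most $\varepsilon^2M/2$. Therefore

$$t_{\tau_j}(v)\ge\big(\chi_0(2/3-\varepsilon^2)-\varepsilon^2\big)M .$$

So $g\ge c/\varepsilon$ for small $\varepsilon$.

For $h\in I\subseteq\tau_j$, the space $V_I$ is spanned by $c_j+\varepsilon z_h$ and the differences $z_i-z_h$, $i\in I$. Thus $\dim V_I=\dim Y_I$, and $P_I\to P_{Y_I}$ as $\varepsilon\to0$. By (H2), the rank of $\sum_jP_{I_j}$ cannot exceed the rank of its limit. Its smallest positive eigenvalue therefore has a positive limit. There are finitely many choices of the $I_j$, so $\lambda\ge c$.

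Consequently $T=O(\ln^{p-1}(1/\varepsilon))$, and the factor in (7) is at most $1-c$. A bounded number of such stages halves the error. ∎

**Remark 3.** Condition (H1) holds if each block contains its center $c_j$ as a row. In that case the numbers $z_i^Tv$ include zero, a positive value and a negative value. Condition (H2) holds if the block row spaces are independent. Hence *every family (11) of full row rank satisfies both conditions once the $p$ centers are appended*. The equation for $c_j$ is the average of the equations of its block, each divided by $\omega_i$.

No enlargement is needed for generic clusters with more rows than their rank, that is, with $|\tau_j|\ge\dim U_j+2$. For any split of such a cluster into two parts, the differences within the parts generically span $U_j$, which gives (H1). Condition (H2) holds almost surely after independent uniformly random rotations of the clusters.

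**Remark 4.** Suppose $\operatorname{rank}A>p$ in (11). There is then a unit vector $e_0\in\mathcal R(A^T)$ orthogonal to all centers, so $\sigma=O(\varepsilon)$. Lemmas 1 and 2 and Theorem 1 guarantee a halving of the error only after order $\varepsilon^{-2}$ iterations.

Single-row projection methods really need that many. From this $e_0$, their step lengths satisfy $|e_0^T(e_k-e_{k+1})|\le\varepsilon\Delta_k$ and $\sum_k\Delta_k^2\le1$. Hence

$$\|e_N\|\ge e_0^Te_N\ge1-\varepsilon\sqrt N .$$

So RK, Motzkin, GRK and SKM all need at least $1/(4\varepsilon^2)$ iterations to halve the error.

## 4. Examples

The following examples are solved exactly. Example 1 concerns Theorem 1. Examples 2–4 concern the threshold, the redundancy condition and the logarithm in Corollary 2.

**Example 1 (Theorem 1 is nearly optimal).** Fix $p\ge2$, $\eta\in(0,1]$, $\rho\in(0,1)$, and integers $2\le\beta_0\le\alpha$ with $\alpha$ even. For small $\varphi>0$, put

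$$\Lambda_0=\beta_0+\eta(\alpha-\beta_0),\qquad a^2=4\rho\eta\sin^2\varphi,\qquad h^2=4\rho\Lambda_0\sin^2\varphi/\alpha .$$

Let $v,f_0,f_1,\dots$ be orthonormal, and form the blocks as follows.

- Block 1 has $\beta_0$ copies of $v\sin\varphi+f_0\cos\varphi$, and the rows $av+\sqrt{1-a^2}f_i$ for $1\le i\le\alpha-\beta_0$.
- Block 2 is block 1 with every $f_i$, including $f_0$, replaced by $-f_i$.
- Each other block has $\alpha/2$ pairs $hv\pm\sqrt{1-h^2}f_i$, with a new $f_i$ for each pair.

Take $e_0=v\cos\varphi+f_0\sin\varphi$. In units of $\sin^22\varphi$, the squared residual is $\beta_0+\rho\eta(\alpha-\beta_0)$ on block 1, $\rho\eta(\alpha-\beta_0)$ on block 2, and $\rho\Lambda_0$ on each other block. So block 1 is selected, and only its repeated row passes the threshold. This gives

$$e_1=\cos2\varphi\,(v\cos\varphi-f_0\sin\varphi).$$

By symmetry, every iteration multiplies the squared error by $1-\sin^22\varphi$.

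The matrix $A^TA$ is diagonal in the chosen basis. For small $\varphi$, its smallest entry belongs to $v$, so

$$\sigma^2=2\beta_0\sin^2\varphi+2(\alpha-\beta_0)a^2+(p-2)\alpha h^2\ge\rho\big(p\Lambda_0-\tfrac32\beta_0\big)\sin^22\varphi .$$

Here $F=\alpha$, and $\beta\to\beta_0$ and $\Lambda\to\Lambda_0\ge\beta_0$ as $\varphi\to0$. Letting $\rho\to1$ shows that the decrement $\sigma^2/(p\Lambda)$ cannot be enlarged by a factor greater than $(1-\frac3{2p})^{-1}$, even in the long run.

**Example 2 (The constant $1/9$ is sharp).** Fix $\eta\in(1/9,1]$ and take

$$A_{\tau_1}=\begin{pmatrix}1&0&0\\1&0&\varepsilon\\1&0&-\varepsilon\end{pmatrix},\qquad A_{\tau_2}=\begin{pmatrix}2&2\sqrt2&0\end{pmatrix}.$$

This family satisfies (H1) and (H2) by Remark 3. With $\mu=(1+\rho)/(1+\varepsilon^2)$, consider the equation

$$\rho-\tfrac23\mu=-\rho(1-\mu\varepsilon^2). \tag{12}$$

At $\varepsilon=0$ it has the simple root $\rho=1/2$. For small $\varepsilon$ it therefore has a root with $\rho\to1/2$ and $\mu\to3/2$. Start from $e_0=(\rho\varepsilon,\,-\rho\varepsilon/\sqrt2,\,1)^T$.

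The second block has zero residual. In the first, the three distances divided by $\varepsilon$ tend to $1/2$, $3/2$ and $1/2$. Since $\sqrt\eta>1/3$, only the middle row is used for small $\varepsilon$, and

$$e_1=e_0-\mu\varepsilon(1,0,\varepsilon)^T .$$

The squared block residuals are now $(5+o(1))\varepsilon^2$ and $(9+o(1))\varepsilon^2$, so the second block is selected. By (12),

$$e_2=e_1+\tfrac13\mu\varepsilon(1,\sqrt2,0)^T=-(1-\mu\varepsilon^2)Se_0,\qquad S=\operatorname{diag}(1,1,-1).$$

The reflection $S$ only exchanges two rows of the first block, so the pattern repeats. Thus $\|e_{2k}\|=(1-\mu\varepsilon^2)^k\|e_0\|$, and halving the error takes order $\varepsilon^{-2}$ iterations.

**Example 3 (Redundancy cannot be dropped).** Let $p=1$ and $\eta<1$. Let $A$ be any matrix with $m\ge2$ independent rows whose diameter $D$ satisfies $D<1$ and $D^2\le2(1-\sqrt\eta)$.

Put $J=\{2,\dots,m\}$ and $w=P_Ju_1$. The plane $\Pi=\operatorname{span}\{u_1,w\}$ is invariant under $P_{\{1\}}$ and $P_J$. For $e\in\Pi$, the vector $P_Je$ is a multiple of $w$. So the numbers $u_i^Te$, $i\in J$, are proportional to $u_i^Tw=u_i^Tu_1\in[\sqrt\eta,1]$.

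If $e_0\in\Pi$ is nonzero and orthogonal to $u_1$, the working sets therefore alternate between $J$ and $\{1\}$. The sine of the angle between $u_1$ and $w$ is $\operatorname{dist}(u_1,V_J)\le D$, so

$$\|e_k\|^2\ge(1-D^2)^k\|e_0\|^2 .$$

Hence every single cluster (11) with at least two rows and full row rank requires order $\varepsilon^{-2}$ iterations per halving in the worst case. For $\eta<1/9$, appending its center reduces this to $O(1)$ by Corollary 2.

**Example 4 (A logarithm is needed).** In $\mathbb R^4$, take the three blocks

$$\{(1,0,0,0)\},\qquad\{(1,1,0,0)/\sqrt2\},\qquad\{(0,0,1,0),\ (0,0,1,\pm\varepsilon)\},$$

which satisfy (H1) and (H2). Start from $e_0=(0,1,0,1)^T$. The first two blocks alternate, with squared residual $2^{-k-1}$ at iteration $k$, as long as this exceeds the squared residual $2\varepsilon^2$ of the third. During this time $\|e_k\|\ge1>\|e_0\|/2$. So halving the error takes $\Omega(\log(1/\varepsilon))$ iterations.

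## 5. Conclusions

Theorem 1 improves the BKMS convergence factor for every consistent system and is nearly optimal in the worst case. Theorem 2 shows that, for $\eta<1/9$, the dependence on $\sigma_{\min}^2(A)$ can be offset by the narrowness of the clusters. For shrinking clusters that satisfy (H1) and (H2), the iteration bound drops from $O(\varepsilon^{-2})$ to $O(\log^{p-1}(1/\varepsilon))$. The constant $1/9$ cannot be increased, and (H1) cannot be omitted.

The analysis assumes exact projections. Its constants grow quickly with $p$, so Theorem 2 is intended for a few narrow clusters, and the mean shift step of [11] does not by itself guarantee narrowness. The optimal power of the logarithm, the optimal dependence on $p$ and $\lambda$, and the endpoint $\eta=1/9$ remain open.
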